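\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{restatedone}{Restated Theorem 1}
\newtheorem*{restatedtwo}{Restated Theorem 2}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vsigma}{\bm{\sigma}}

\title{A Short Regret Proof for Scalable Exploration\\ in Continuous-Time RL}
\author{Claude}
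\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that controls an unknown ordinary differential equation can explore by planning in a learned model and adding the model's uncertainty to its reward. Iten et al.\ bound the regret of this algorithm, COMBRL, by $\cO(\sqrt{\cI_N^3N})$ after $N$ episodes, where $\cI_N$ is the model complexity. Their proof applies a simulation lemma three times and imports a trajectory estimate from earlier work. We give a self-contained proof that fits on half a page and uses no auxiliary lemma. At each instant, we compare the two vector fields at the true state or the planned state, whichever is less uncertain. One two-sided inequality then gives both optimism and its cost. The algorithm and its weights are unchanged, the constants are explicit, and the unsupervised guarantee follows in a few more lines. Examples show that the rate is attained, and that the growth condition on the confidence parameter used in the original proof cannot be dropped.
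\end{abstract}

\section{Introduction}
Model-based reinforcement learning (RL) alternates between fitting a model of a system and planning with that model. For physical systems, the model is often an ordinary differential equation (ODE). To explore, one can plan with the most favorable ODE consistent with the data \citep{treven2023}, but finding that ODE is expensive. The COMBRL algorithm of \citet{iten2026a} takes an arbitrary plausible ODE and adds an uncertainty bonus to the reward.

In this work, we give a simpler proof of their main result, the regret bound for COMBRL. The obstacle is that each policy has two trajectories. The planner collects its bonus along the \emph{planned} trajectory, whereas the model complexity counts uncertainty along the \emph{true} one. The existing proof moves between them three times: (\emph{i}) for the return of the optimal policy, (\emph{ii}) for the return of the chosen policy, and (\emph{iii}) for the bonus of the chosen policy.

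We avoid these transfers by working with the \emph{pointwise minimum} of the two uncertainties. Both vector fields are Lipschitz, so this minimum already controls how fast the trajectories separate. It is at most the planned uncertainty, so the bonus covers it. It is also at most the true uncertainty, so the model complexity bounds its sum over episodes.

\paragraph{Contributions}
\begin{itemize}
\item We prove the regret bound for COMBRL directly from the assumptions, for every calibrated model and every measurement selection strategy. The unsupervised bound follows from the same estimate.
\item We make the dependence on the confidence parameter $\beta_N$ explicit. As in the original proof, the form $\cO(\sqrt{\cI_N^3N})$ results from substituting $\beta_N^2=\cO(\cI_N)$. We show that this form can fail without that relation and is tight with it.
\end{itemize}

\section{Problem setting}
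We adopt the setting of \citet{iten2026a}. States lie in $\cX\subset\R^{d_x}$, inputs lie in $\cU\subset\R^{d_u}$, and $\cZ=\cX\times\cU$. Vector norms are Euclidean. Under the unknown dynamics $\vf^*:\cZ\to\R^{d_x}$, a policy $\vpi:\cX\to\cU$ from a class $\Pi$ earns the return
\[
J(\vpi)=\int_0^T r(\vz(t))\,dt,
\qquad\text{where}\quad
\vz=(\vx,\vpi(\vx)),\quad \dot\vx=\vf^*(\vz),\quad \vx(0)=\vx_0 .
\]
Let $\vpi^*$ maximize $J$ over $\Pi$. In episode $n$, the agent runs a policy $\vpi_n$ and generates the trajectory $\vz_n$. It observes the state, the input, and a noisy state derivative at a finite set of times $S_n\subset[0,T]$. The sequence $S=(S_n)_{n\ge1}$, which may be adaptive, is the \emph{measurement selection strategy} (MSS).

As in the original formulation, the control problems are taken to be well posed: true and planned trajectories are defined in $\cZ$ on $[0,T]$, and the stated maxima are attained.

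\subsection{Related work}
\citet{curi2020} analyze optimism over calibrated dynamics models in discrete time. \citet{treven2023} do so for ODEs. They introduce the MSS and the continuous-time model complexity, and they bound the distance between trajectories by the uncertainty along the true one.

\citet{sukhija2025} replace the optimization over dynamics by a reward bonus in discrete time, and \citet{iten2026a} carry this over to ODEs. The latter is the only earlier proof of the continuous-time bound that we know. It derives two simulation bounds, one for each trajectory, from Lemma~4 of \citet{treven2023}. It then applies them twice to the reward and once to the uncertainty, regarded as a second reward. \citet{nabail2026} reuse this last device for preference-based RL. For time-varying systems in discrete time, \citet[Lemma~2]{iten2026b} state the two simulation bounds together, using the minimum of the two \emph{accumulated} uncertainties.

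Thus the symmetry between the trajectories is already present in these works. Our change is to take the minimum at each instant, inside the differential inequality, and to bound the whole planning objective with it. The other ingredients are standard. They are the integrating factor behind the inequality of \citet{gronwall1919}, and optimism followed by Cauchy--Schwarz, as in \citet{srinivas2012}.

\subsection{Performance measure}
We bound the cumulative regret $R_N$ in terms of the model complexity $\cI_N=\cI_N(\vf^*,S)$:
\[
R_N=\sum_{n=1}^N\bigl(J(\vpi^*)-J(\vpi_n)\bigr),
\qquad
\cI_N=\max_{\vpi_1,\dots,\vpi_N\in\Pi}\sum_{n=1}^N\int_0^T\norm{\vsigma_{n-1}(\vz_n(t))}^2\,dt .
\]
Here $\vsigma_{n-1}$ is the model's uncertainty before episode $n$, defined next.

\subsection{Assumptions}
The following are Assumptions 1 to 3 of \citet{iten2026a}.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
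The functions $\vf^*$ and $r$ have Lipschitz constants $L_f$ and $L_r$. Every policy in $\Pi$ has Lipschitz constant $L_\pi$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
The errors in the observed derivatives are i.i.d.\ and sub-Gaussian.
\end{assumption}

\begin{definition}[Confidence sets, \citealp{rothfuss2023}]
After $n$ episodes, the model provides a mean $\vmu_n$, an uncertainty $\vsigma_n$, and a scalar $\beta_n=\beta_n(\delta)\ge0$ that is nondecreasing in $n$. Its confidence set is
\[
\cM_n=\bigl\{\vf:\ |f_j(\vz)-\mu_{n,j}(\vz)|\le\beta_n\sigma_{n,j}(\vz)\ \text{ for all }\vz\in\cZ,\ j\le d_x\bigr\}.
\]
\end{definition}

\begin{assumption}[Well-calibration]\label{ass:cal}
The event that $\vf^*\in\cM_n$ for all $n\ge0$ has probability at least $1-\delta$. Every $\vsigma_n$ has Lipschitz constant $L_\sigma$.
\end{assumption}

Assumption~\ref{ass:noise} serves to construct calibrated models and plays no further role in the proof.

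\section{Regret of COMBRL}

\subsection{Optimistic planning objective}
In episode $n$, COMBRL takes any $L_f$-Lipschitz $\vf_n\in\cM_{n-1}$ and runs a policy $\vpi_n\in\Pi$ that maximizes
\begin{equation}\label{eq:objective}
J_n(\vpi)=\int_0^T\bigl(r(\vz'(t))+\lambda_n\norm{\vsigma_{n-1}(\vz'(t))}\bigr)\,dt .
\end{equation}
The planned trajectory $\vz'=(\vx',\vpi(\vx'))$ solves $\dot\vx'=\vf_n(\vz')$ with $\vx'(0)=\vx_0$. The original objective is $J_n/(1+\lambda_n)$, which has the same maximizers. In the unsupervised case $\lambda_n\to\infty$, the policy maximizes $\int_0^T\norm{\vsigma_{n-1}(\vz'(t))}\,dt$.

\subsection{The internal reward weight}
Set
\[
a=L_f(1+L_\pi),\qquad K=2(1+L_\pi)Te^{aT}.
\]
The weight analyzed by \citet[Lemma~4]{iten2026a} is $\lambda_n=KL_r\beta_n$, which we call the \emph{standard weight}. We allow any nondecreasing sequence with $\lambda_n\ge KL_r\beta_{n-1}$.

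\subsection{Theoretical results}

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{ass:lip} to~\ref{ass:cal} hold, and let the weights $\lambda_n\ge KL_r\beta_{n-1}$ be nondecreasing. For any MSS, with probability at least $1-\delta$, for all $N\ge1$,
\begin{equation}\label{eq:main}
R_N\le\lambda_N\,(2+KL_\sigma\beta_N)\sqrt{TN\,\cI_N}.
\end{equation}
In particular, with the standard weight and $\beta_N^2=\cO(\cI_N)$, we have $R_N=\cO\bigl(\sqrt{\cI_N^3N}\bigr)$.
\end{theorem}

The last assertion is Theorem~1 of \citet{iten2026a}. Their statement does not display the weight or the relation $\beta_N^2=\cO(\cI_N)$. Their proof fixes the standard weight and invokes the relation in its final step, in the form $\lambda_N^2=\cO(\cI_N)$. We display it because the conclusion is false without it (Section~\ref{sec:examples}). The bound~\eqref{eq:main} does not require it. For the standard weight and $L_\sigma=L_r$, the prefactor in~\eqref{eq:main} is exactly their $2\lambda_N+\lambda_N^2$.

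The same argument gives their Theorem~2, on unsupervised exploration.

\begin{theorem}\label{thm:unsup}
Consider the unsupervised case. Let Assumptions~\ref{ass:lip} to~\ref{ass:cal} hold, and let each $\sigma_{n,j}(\vz)$ be nonincreasing in $n$. With probability at least $1-\delta$, for all $N\ge1$ and every policy in $\Pi$, its true trajectory $\vz$ satisfies
\begin{equation}\label{eq:unsup}
\int_0^T\norm{\vsigma_{N-1}(\vz(t))}\,dt\le(1+KL_\sigma\beta_N)^2\sqrt{\frac{T\,\cI_N}{N}} .
\end{equation}
If $\beta_N^2=\cO(\cI_N)$, the right-hand side is $\cO\bigl(\sqrt{\cI_N^3/N}\bigr)$.
\end{theorem}

Appendix~\ref{app:theory} contains both proofs in full.

\section{Examples}\label{sec:examples}
The examples in this section show that Theorem~\ref{thm:regret} gives up nothing in strength. The proofs do not use them. Throughout, $\cX=\R$, $T=1$, $x_0=0$, $f^*=0$, and the policies are the constants $u\in\cU$. The true state therefore stays at $0$.

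\paragraph{Is the condition on $\beta_N$ needed?}
Yes, however the weights $\lambda_n\ge0$ are chosen. Let $\cU=[0,\infty)$, $r=x-u$, and $L_f=4$. Take $\mu_{n-1}=0$ and $\sigma_{n-1}=\varepsilon_n+L_\sigma|x|$ with $\varepsilon_n,L_\sigma>0$. This model is calibrated. Define
\[
u_n=\tfrac14(1+\lambda_nL_\sigma)\beta_{n-1}\varepsilon_n,
\qquad
f_n(x,u)=\frac{4\min\{u,u_n\}}{1+\lambda_nL_\sigma}.
\]
Then $f_n$ is $4$-Lipschitz and $0\le f_n\le\beta_{n-1}\varepsilon_n$, so COMBRL may plan with it. The planned state is $tf_n$, which gives $J_n(u)=\lambda_n\varepsilon_n-u+2\min\{u,u_n\}$. The unique maximizer is $u_n$. Since $J(u)=-u$,
\begin{equation}\label{eq:example}
R_N=\frac14\sum_{n=1}^N(1+\lambda_nL_\sigma)\beta_{n-1}\varepsilon_n,
\qquad
\cI_N=\sum_{n=1}^N\varepsilon_n^2 .
\end{equation}
For $\varepsilon_n=1/n$ and $\beta_{n-1}=n$, we get $R_N\ge N/4$ although $\cI_N<2$.

\paragraph{Is the rate attained?}
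Yes. In~\eqref{eq:example}, take $\varepsilon_n=n^{-3/8}$, $\beta_{n-1}=n^{1/8}$, and the standard weight. Both $\beta_N^2$ and $\cI_N$ are then $\Theta(N^{1/4})$, and $R_N=\Theta(N^{7/8})=\Theta(\sqrt{\cI_N^3N})$. Equation~\eqref{eq:example} also shows that the prefactor in~\eqref{eq:main} must depend on $L_\sigma$.

\paragraph{Is the condition automatic for Gaussian processes?}
No, because the maximum information gain $\gamma_n$ also counts unreachable states. Let $\cU=[0,1]$ and $r=-u$, and take one measurement per episode with standard Gaussian noise. Use the kernel
\[
k\bigl((x,u),(\tilde x,\tilde u)\bigr)=u\tilde u+\phi(x)\phi(\tilde x)e^{-(x-\tilde x)^2},
\qquad \phi(x)=\min\{1,\max\{0,|x|-1\}\}.
\]
Its feature map is bounded and Lipschitz, so the posterior standard deviations are uniformly Lipschitz. Widely separated states give $\gamma_n\ge\frac n2\log2$. The usual confidence parameter satisfies $\beta_n\ge\sqrt{2\gamma_n}$ \citep{chowdhury2017}. As $K\ge2$ and $L_r=1$, the standard weight exceeds $\sqrt n$.

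Plan with any $f_n$ of kernel norm at most $1$, such as the norm-constrained model of \citet[Appendix~B.2]{iten2026a}. Then $|f_n|\le1$ on the strip $|x|\le1$, so planned trajectories stay in this strip. There, after any inputs $u_1,\dots,u_{n-1}$, we have $\sigma_{n-1}^2=u^2/q_{n-1}$ with $q_{n-1}=1+\sum_{i<n}u_i^2\le n$. Hence $J_n(u)=u(\lambda_n/\sqrt{q_{n-1}}-1)$ is maximized at $u=1$, and $R_N=N$. On the other hand, $v\le2\log(1+v)$ on $[0,1]$ gives $u_n^2/q_{n-1}\le2\log(q_n/q_{n-1})$ for every input sequence. Thus $\cI_N\le2\log(N+1)$.

\section{Conclusion}
The distance between a true and a planned trajectory is controlled by the smaller of their uncertainties at each instant. This fact yields both guarantees for COMBRL without a simulation lemma or a separate analysis of the bonus. The regret rate is attained, so a better rate for the standard weight would require further assumptions on the statistical model or on the choice of $\vf_n$.

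\appendix
\section{Theory}\label{app:theory}
We work on the event of Assumption~\ref{ass:cal}, where the argument is deterministic. Integrals without limits are over $t\in[0,T]$. Recall that $a=L_f(1+L_\pi)$ and $K=2(1+L_\pi)Te^{aT}$.

\begin{restatedone}[Regret bound]
If the weights $\lambda_n\ge KL_r\beta_{n-1}$ are nondecreasing, then $R_N\le\lambda_N(2+KL_\sigma\beta_N)\sqrt{TN\,\cI_N}$.
\end{restatedone}

\begin{proof}
Fix $n\le N$ and write $s=\norm{\vsigma_{n-1}}$, $\beta=\beta_{n-1}$, and $\lambda=\lambda_n$. Since $\vf^*$ and $\vf_n$ both lie in $\cM_{n-1}$, we have $\norm{\vf^*-\vf_n}\le2\beta s$ on $\cZ$. For a policy $\vpi$ with true trajectory $\vz$ and planned trajectory $\vz'$, define the continuous functions of time
\[
d=\norm{\vz-\vz'},\qquad m=\min\{s(\vz),s(\vz')\}.
\]
At any given time, let $\vw\in\{\vz,\vz'\}$ attain this minimum. Comparing the vector fields at $\vw$ gives
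\[
\norm{\vf^*(\vz)-\vf_n(\vz')}\le L_f\norm{\vz-\vw}+2\beta s(\vw)+L_f\norm{\vw-\vz'}=L_fd+2\beta m .
\]
Let $y(t)$ be the integral of the right-hand side over $[0,t]$. Then $d\le(1+L_\pi)\norm{\vx-\vx'}\le(1+L_\pi)y$, so $\dot y\le ay+2\beta m$ and $\frac{\mathrm d}{\mathrm dt}(e^{-at}y)\le2\beta m$. Hence $y\le2\beta e^{aT}\int m$ on $[0,T]$, and
\begin{equation}\label{eq:distance}
\int d\le K\beta\int m .
\end{equation}

The Lipschitz bounds $|r(\vz')-r(\vz)|\le L_rd$ and $m\le s(\vz')\le m+L_\sigma d$ give, at every time,
\[
\lambda m-L_rd\ \le\ r(\vz')+\lambda s(\vz')-r(\vz)\ \le\ \lambda m+(L_r+\lambda L_\sigma)d .
\]
Integrating, and using~\eqref{eq:distance} and $KL_r\beta\le\lambda$, we obtain
\begin{equation}\label{eq:sandwich}
0\ \le\ J_n(\vpi)-J(\vpi)\ \le\ \lambda(2+KL_\sigma\beta)\int m .
\end{equation}

The lower bound gives $J(\vpi^*)\le J_n(\vpi^*)\le J_n(\vpi_n)$. The regret of episode $n$ is therefore at most the upper bound in~\eqref{eq:sandwich} at $\vpi=\vpi_n$, where $m\le s(\vz_n)$. Summing over $n$ and applying Cauchy--Schwarz,
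\[
R_N\le\lambda_N(2+KL_\sigma\beta_N)\sum_{n=1}^N\int\norm{\vsigma_{n-1}(\vz_n)}
\le\lambda_N(2+KL_\sigma\beta_N)\sqrt{TN\,\cI_N}. \qedhere
\]
\end{proof}

\begin{restatedtwo}[Unsupervised case]
If each $\sigma_{n,j}$ is pointwise nonincreasing in $n$, then the true trajectory $\vz$ of every policy satisfies $\int\norm{\vsigma_{N-1}(\vz)}\le c^2\sqrt{T\,\cI_N/N}$, where $c=1+KL_\sigma\beta_N$.
\end{restatedtwo}

\begin{proof}
Fix $n\le N$ and keep the notation above. The derivation of~\eqref{eq:distance} did not involve the weight. Since $s(\vz)$ and $s(\vz')$ lie in $[m,m+L_\sigma d]$, their integrals lie in $[\int m,\,c\int m]$ and so are within a factor $c$ of each other, for every policy. The policy $\vpi_n$ maximizes the planned integral, and therefore maximizes the true one up to a factor $c^2$. By monotonicity,
\[
\int\norm{\vsigma_{N-1}(\vz)}\le\int\norm{\vsigma_{n-1}(\vz)}\le c^2\int\norm{\vsigma_{n-1}(\vz_n)} .
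\]
Averaging over $n\le N$ and applying Cauchy--Schwarz proves the claim.
\end{proof}

\paragraph{Asymptotic forms}
With $\beta_N^2=\cO(\cI_N)$, and the standard weight in Theorem~\ref{thm:regret}, the prefactors in~\eqref{eq:main} and~\eqref{eq:unsup} are $\cO(1+\cI_N)$. If $\cI_N=0$ for all $N$, both bounds vanish. Otherwise $1=\cO(\cI_N)$, because $\cI_N$ is nondecreasing. This gives the rates $\cO(\sqrt{\cI_N^3N})$ and $\cO(\sqrt{\cI_N^3/N})$.

\end{document}
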